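\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bmu}{\bm{\mu}}

\begin{document}

\begin{center}
{\Large\bf Model Selection versus Model Averaging:\\[2mm] A Short Proof for Nested Linear Models}

\vskip 4mm
Claude. Autonomous unpublished manuscript
\end{center}

\vskip 3mm
\centerline{\small ABSTRACT}
Model selection (MS) keeps one of several candidate models, whereas model averaging (MA) combines them. For nested linear models with grouped predictors and a general error covariance, \citet{xu2022} showed that the oracle MA beats the oracle MS by a fixed fraction of the risk if the importance of the groups decays slowly and there are enough candidates. They also showed that it does not if the decay is fast or the candidates are too few. We give a short, self-contained proof of this theorem in its full generality. The fast case uses the decay condition at a single index. The slow case uses one block of groups and one change of variables. The same estimates yield their comparison of weight sets, with a slightly stronger bound for discrete weights.

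\vskip 3mm\noindent
{\it Some key words:} Discrete weights, model averaging, model selection, nested models, oracle risk.

\section{Introduction}\label{sec:intro}

Model selection (MS) and model averaging (MA) are the standard ways of using a list of candidate regressions. MS chooses one candidate by a criterion such as AIC \citep{akaike1973} or $C_p$ \citep{mallows1973}, and MA forms a weighted combination of the fitted values. Each has its own theory of asymptotic optimality. For MS, \citet{li1987} showed that $C_p$ and cross-validation perform as well as the best candidate. For MA, analogous results were obtained by \citet{hansen2007} for discrete weights, by \citet{wan2010} for weights in the simplex, and by \citet{ando2014} for weights in the unit cube.

These results measure MS and MA against different oracles. \citet{peng2022} compared the two oracles for nested orthonormal series and found a dichotomy: averaging removes a fixed fraction of the risk when the coefficients decay slowly, and a vanishing fraction when they decay fast. \citet{xu2022} extended the dichotomy to non-orthogonal designs, grouped predictors, heteroscedastic and correlated errors, and candidate lists that may stop before the best model. More recently, \citet{gcui2026} gave a necessary and sufficient condition for a substantial gain, in terms of the share of the MS risk that comes from components near the noise level. They work with homoscedastic errors and the complete list of nested models.

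The only proof that we know of the theorem of \citet{xu2022} in its full generality is the original one, which takes several pages. The criterion of \citet{gcui2026} identifies the quantity to be estimated, but that quantity must still be bounded from the decay conditions. The purpose of this paper is to make the whole argument short. We contribute the following.
\begin{description}
\item[(i)] We prove the main theorem of \citet{xu2022}, their Theorem 4, together with their Theorems 1--3. After the usual completion of the square, the fast case takes one paragraph and the slow case takes three. No outside result is used.
\item[(ii)] We deduce their Theorems 5 and 6, on weight sets, from the same estimates. We also show that restricting the weights to multiples of $1/N$ multiplies the oracle risk by at most $2N/(2N-1)$, and that this factor is sharp.
\end{description}
Theorem numbers and comments on the original proof refer to the 2022 arXiv version.

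Section \ref{sec:setting} describes the model and the questions. Section \ref{sec:main} states the comparison of MS and MA and relates our proof to earlier ones. Section \ref{sec:weights} treats the weight sets, Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} contains closing remarks. All proofs are in the Appendix.

\section{Model Setting and Questions}\label{sec:setting}

We work in the setting of \citet{xu2022}. Let
\[
\bm y=\bmu+\bm\varepsilon,\qquad \bmu=\mathbf X\bm\beta,\qquad E(\bm\varepsilon)=\bm 0,\qquad \mathrm{Cov}(\bm\varepsilon)=\bm\Omega,
\]
where $\mathbf X$ is a nonrandom $n\times p_n$ matrix of full column rank and $\bm\Omega$ is positive definite. Integers $0=\nu_0<\nu_1<\cdots<\nu_{q_n}=p_n$ divide the predictors into $q_n$ groups. Let $\bP_m$ be the orthogonal projection onto the span of the first $\nu_m$ columns of $\mathbf X$, with $\bP_0=\mathbf 0$. The $m$th model estimates $\bmu$ by $\bP_m\bm y$. The candidates are the first $M_n$ models, where $2\le M_n\le q_n$. The risks of a model $m\le q_n$ and of a weight vector $\bw\in\mathbb R^{M_n}$ are
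\[
R_n(m)=E\|\bP_m\bm y-\bmu\|^2,\qquad
R_n(\bw)=E\Bigl\|\sum_{m=1}^{M_n}w_m\bP_m\bm y-\bmu\Bigr\|^2 .
\]
For a fixed positive integer $N$, the three weight sets are
\[
\mathcal Q_n=[0,1]^{M_n},\qquad
\mathcal W_n=\Bigl\{\bw\in\mathcal Q_n:\sum_m w_m=1\Bigr\},\qquad
\mathcal W_n(N)=\mathcal W_n\cap(N^{-1}\mathbb Z)^{M_n}.
\]
Let $\widetilde{\bw}_n^*$, $\bw_n^*$ and $\bw_{n,N}^*$ minimize $R_n(\bw)$ over these sets, in this order. Let $m_n^*$ minimize $R_n(m)$ over $1\le m\le M_n$, and let $m_n^{**}$ minimize it over $1\le m\le q_n$. As in \citet{xu2022}, the minimizers are taken to be unique. The gain from averaging is
\[
\Delta_n=R_n(m_n^*)-R_n(\bw_n^*)\ge0 .
\]
Their paper addresses four questions.
\begin{itemize}
\item[Q1.] How small can $R_n(\bw_n^*)/R_n(m_n^*)$ be?
\item[Q2.] When is $\Delta_n$ of the same order as $R_n(m_n^*)$, and when is it of smaller order?
\item[Q3.] How much is gained by enlarging $\mathcal W_n$ to $\mathcal Q_n$?
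\item[Q4.] How much is lost by reducing $\mathcal W_n$ to $\mathcal W_n(N)$?
\end{itemize}

Limits are taken as $n\to\infty$. We write $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$, and $a_n\sim b_n$ if $a_n/b_n\to1$. The integer part of $x$ is $\lfloor x\rfloor$.

\section{Comparisons of MS and MA}\label{sec:main}

\subsection{Grouped Variable Importance and the Gain}

Put $\bD_m=\bP_m-\bP_{m-1}$. For $1\le m\le q_n$, define
\[
v_m=\mathrm{tr}(\bD_m\bm\Omega),\qquad s_m=\frac{\|\bD_m\bmu\|^2}{v_m},\qquad \theta_{n,m}=\frac{s_m}{n}.
\]
Thus $v_m$ is the variance added by the $m$th group and $s_m$ is its signal-to-noise ratio; both depend on $n$. \citet{xu2022} call $\theta_{n,m}$ the grouped variable importance. We set $s_m=\theta_{n,m}=0$ for $m>q_n$, and let $d_n$ be the last index with $\theta_{n,m}>0$. Their assumptions, in their numbering, are as follows.
\begin{description}
\item[Assumption 1.] $\|\bmu\|^2=O(n)$.
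\item[Assumption 2.] The eigenvalues of $\bm\Omega$ lie between two positive constants $c_1\le c_2$.
\item[Assumption 3.] For large $n$, $\theta_{n,1}\ge\theta_{n,2}\ge\cdots\ge\theta_{n,q_n}$.
\item[Assumption 4.] For some constant $V$ and large $n$, $\nu_m-\nu_{m-1}\le V$ for all $m\le d_n$.
\item[Assumption 5.] Each fixed $m\le d_n$ has a constant $\bar\theta_m>0$ with $\theta_{n,m}\ge\bar\theta_m$ for large $n$.
\item[Assumption 6.] For large $n$, $R_n(m)$ falls and then rises on $\{1,\ldots,d_n\}$, so that $1<m_n^{**}<d_n$.
\end{description}
We shall not need Assumption 1. Let
\[
r_m=v_m\min(1,s_m),\qquad
\phi(s)=\frac{\min(1,s)}{1+s}\le\min\Bigl(\frac12,\ s,\ \frac1s\Bigr).
\]

\begin{lemma}\label{lem:gain}
Under Assumption 3, for large $n$,
\begin{align}
R_n(m)&=\sum_{j=1}^m v_j+\sum_{j=m+1}^{q_n}v_js_j\ \ge\ \sum_{j=1}^{q_n}r_j\qquad(1\le m\le q_n),\label{eq:ms}\\
\Delta_n&=\sum_{m=2}^{M_n}r_m\,\phi(s_m).\label{eq:gain}
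\end{align}
\end{lemma}

In words, the better of keeping and dropping a group costs $r_m$, and averaging saves the fraction $\phi(s_m)$ of that cost. The lemma is not new. It is the classical comparison of ideal projection with ideal shrinkage \citep{donoho1994}, applied to cumulative weights \citep{hansen2014}. Equivalent formulas appear in \citet{peng2022}, \citet{xu2022} and \citet{gcui2026}. We prove it for completeness.

\subsection{A Comparison of the Oracle Risks}

\begin{theorem}[\textbf{Answer to Question Q1}]\label{thm:half}
Under Assumption 3, $R_n(m_n^*)/2\le R_n(\bw_n^*)\le R_n(m_n^*)$ for large $n$. Under Assumptions 2--6, $m_n^{**}$, $R_n(m_n^*)$ and $R_n(\bw_n^*)$ all tend to infinity.
\end{theorem}

This contains Theorems 1 and 2 of \citet{xu2022}. The answer to Question Q2 depends on the number of candidates and on the decay of $\theta_{n,m}$.
\begin{description}
\item[Condition M1] (Few candidates). $M_n/m_n^{**}\to0$.
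\item[Condition M2] (Enough candidates). $\liminf_n M_n/m_n^{**}>0$.
\item[Condition A1] (Slow decay). There are constants $k>1$ and $0<\delta\le\eta<1/k$ such that each integer sequence $l_n\to\infty$ satisfies, for large $n$,
\begin{equation}\label{eq:A1}
\theta_{n,\min\{\lfloor kl_n\rfloor,\,m_n^{**}+1\}}\ge\delta\,\theta_{n,l_n}
\qquad\text{and}\qquad
\theta_{n,\lfloor kl_n\rfloor}\le\eta\,\theta_{n,l_n}.
\end{equation}
\item[Condition A2] (Fast decay). $\theta_{n,\lfloor kl_n\rfloor}/\theta_{n,l_n}\to0$ whenever $k>1$ is fixed and the integers $l_n\le d_n$ tend to infinity.
\end{description}

\begin{rem}[\textbf{The original conditions imply these}]\label{rem:reading}
\citet{xu2022} write Condition A1 as $\delta\le\theta_{n,\lfloor kl_n\rfloor}/\theta_{n,l_n}\le\eta$, and in both decay conditions they allow every sequence $l_n\to\infty$. This involves indices beyond $d_n$. The natural reading is that $\theta_{n,1},\ldots,\theta_{n,d_n}$ begins a longer non-increasing sequence, as in the series setting of \citet{peng2022}. For any such continuation their conditions imply ours. Replacing the continuation by zeros preserves the upper bounds, and lowering an index to $m_n^{**}+1$ preserves the lower bound.

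One could instead impose their bounds only when $\lfloor kl_n\rfloor\le d_n$. Let $t_n$ be the least integer with $\lfloor kt_n\rfloor>m_n^{**}$. Then \eqref{eq:A1} still follows, provided that the lower bound is available at $t_n$, because $\theta_{n,m_n^{**}+1}\ge\theta_{n,\lfloor kt_n\rfloor}\ge\delta\theta_{n,t_n}\ge\delta\theta_{n,l}$ for $l\ge t_n$. The original proof uses the lower bound at this same $t_n$. Example 5.1 shows that without the proviso the theorem is false under this reading.
\end{rem}

\begin{theorem}[\textbf{Answer to Question Q2}]\label{thm:main}
Let Assumptions 2--6 hold.
\begin{itemize}
\item[(i)] If Condition M1 or Condition A2 holds, then $\Delta_n=o\{R_n(m_n^*)\}$.
\item[(ii)] If Conditions M2 and A1 hold, then $\Delta_n\asymp R_n(m_n^*)\asymp m_n^{**}$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} contains Theorems 3 and 4 of \citet{xu2022}. Under fast decay, $s_m$ passes from large to small within $o(m_n^{**})$ groups, and averaging saves little on the other groups. Under slow decay, take $l$ to be half of $m_n^*$. Averaging then saves at least a constant on each of the groups $l+1,\ldots,2l$, while the whole risk of model $l$ is $O(l)$.

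\subsection{A Comparison with Earlier Proofs}

The proof of \citet{xu2022} is organized around the oracle index $m_n^*$, and it treats $M_n\ge m_n^{**}$ and $M_n<m_n^{**}$ separately. We need no such distinction. We bound the oracle risk from below by \eqref{eq:ms}, which does not involve $M_n$, and from above by the risk of one convenient candidate.

Under fast decay, the original proof estimates three sums and takes two limits, one on each side of $m_n^*$. We start at the first index where $s_m$ drops below a large constant, and one use of Condition A2 then crosses the whole range of moderate values. The principle that only this range matters is that of \citet[Theorem 1]{gcui2026}. For us it is the inequality $\phi(s)\le\min(s,1/s)$, and we do not use their theorem.

Under slow decay, the original proof sums the bias over geometric blocks. It then bounds the gain through the index $t_n$ and a trace inequality for a signed combination of three projections. We bound the bias by an inequality of the form $T\le C+k\eta T$, and we bound the gain by keeping one block of terms in \eqref{eq:gain}. The inequality for $T$ comes from the substitution behind Ermakov's convergence test \citep[see][]{bromwich1947}, with $kx$ in place of $e^x$. Tail bounds of this kind are familiar in the theory of regular variation \citep[Chapter 2]{bingham1987}. The step that we retain from \citet{xu2022} is the iteration of the lower bound in Condition A1 a bounded number of times.

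\section{Comparisons of MAs over Three Weight Sets}\label{sec:weights}

The next two theorems contain Theorems 5 and 6 of \citet{xu2022}.

\begin{theorem}[\textbf{Answer to Question Q3}]\label{thm:cube}
Under Assumptions 2--6, $R_n(\bw_n^*)-R_n(\widetilde{\bw}_n^*)=o\{R_n(\bw_n^*)\}$.
\end{theorem}

For discrete weights, write $\Delta_{n,N}=R_n(\bw_{n,N}^*)-R_n(\bw_n^*)$, so that $\Delta_{n,1}=\Delta_n$.

\begin{theorem}[\textbf{Answer to Question Q4}]\label{thm:grid}
Under Assumptions 2--6, for large $n$,
\begin{equation}\label{eq:grid}
R_n(\bw_{n,N}^*)\le\frac{2N}{2N-1}\,R_n(\bw_n^*).
\end{equation}
If Condition M1 or Condition A2 holds, then $\Delta_{n,N}=o\{R_n(\bw_n^*)\}$. If Conditions M2 and A1 hold, then $\Delta_{n,N}\asymp R_n(\bw_n^*)$.
\end{theorem}

Inequality \eqref{eq:grid} is equivalent to $\Delta_{n,N}\le R_n(\bw_{n,N}^*)/(2N)$. Since $R_n(\bw_{n,N}^*)\le R_n(m_n^*)$, it implies the original bound $\Delta_{n,N}\le R_n(m_n^*)/(2N)$.

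\section{Two Examples}\label{sec:examples}

In both examples $\mathbf X^\top\mathbf X=n\mathbf I$, $\bm\Omega=\mathbf I$, $\nu_m=m$ and $M_n=p_n$, so that $v_m=1$ and $s_m=n\beta_m^2$. Both satisfy Assumptions 1--6 and Condition M2, with $d_n=p_n$ and $m_n^{**}=p_n-1$ for large $n$.

\medskip\noindent
\textbf{Example 5.1 (The boundary in Condition A1).} Let $p_n=2\lfloor n^{1/4}\rfloor+1$, let $s_m=n/m^2$ for $m<p_n$, and let $s_{p_n}=1/2$. Since $p_n$ is odd, $\theta_{n,2l}/\theta_{n,l}=1/4$ whenever $2l\le d_n$. However, $s_m\ge n^{1/2}/4$ for $m<p_n$, so Lemma \ref{lem:gain} gives
\[
\Delta_n\le 4p_nn^{-1/2}+1/6=O(1),\qquad R_n(m_n^*)\ge p_n-1\to\infty .
\]
Hence it is not enough to impose the ratio bounds at those pairs of indices that lie in $\{1,\ldots,d_n\}$. The lower bound must reach $m_n^{**}+1$, as it does in \eqref{eq:A1}.

\medskip\noindent
\textbf{Example 5.2 (Sharpness for discrete weights).} Let $p_n=\lfloor n^{1/2}\rfloor$. Take $s_m=n/m^2$ for $m\le n^{1/4}$, $s_m=2N-1+1/n$ for $n^{1/4}<m<p_n$, and $s_{p_n}=1/n$. For large $n$ and all $m<p_n$, the multiple of $1/N$ nearest to $s_m/(1+s_m)$ is $1$. Formula \eqref{eq:square} below then gives $R_n(\bw_{n,N}^*)\sim p_n$ and $R_n(\bw_n^*)\sim(2N-1)p_n/(2N)$. The factor in \eqref{eq:grid} therefore cannot be lowered.

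\section{Conclusion}\label{sec:conclusion}

The dichotomy of \citet{peng2022} and \citet{xu2022} follows from the scalar formula \eqref{eq:gain}, a count of the groups with moderate signal, and one tail estimate. The design, the grouping and the error covariance affect the argument only through $s_m$ and the two-sided bound on $v_m$.

Our proof relies on nested and correctly ordered groups, as does the original theorem. For homoscedastic errors, arbitrary orderings are studied by \citet{gcui2026} and non-nested candidates by \citet{bcui2026}. We have not considered these settings.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

Throughout, $n$ is sufficiently large, $h=m_n^{**}$ and $\bar v=c_2V$.

\subsection{Proof of Lemma \ref{lem:gain}}

Put $g_m=s_m/(1+s_m)$. For $\bw\in\mathbb R^{M_n}$ put $\gamma_m=\sum_{j=m}^{M_n}w_j$, which is $0$ for $m>M_n$. Since $\bP_{q_n}\bmu=\bmu$, the estimation error is $\sum_{m=1}^{q_n}\bD_m\{\gamma_m\bm\varepsilon-(1-\gamma_m)\bmu\}$. The $\bD_m$ project onto mutually orthogonal subspaces, so
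\begin{equation}\label{eq:square}
R_n(\bw)=\sum_{m=1}^{q_n}v_m\bigl\{\gamma_m^2+s_m(1-\gamma_m)^2\bigr\}
=\sum_{m=1}^{q_n}v_m\bigl\{g_m+(1+s_m)(\gamma_m-g_m)^2\bigr\}.
\end{equation}
The same computation with $\gamma_j=\mathbf 1\{j\le m\}$ gives \eqref{eq:ms}.

The set $\mathcal W_n$ corresponds to $1=\gamma_1\ge\cdots\ge\gamma_{M_n}\ge0$, and the single models to those sequences with values in $\{0,1\}$. For $2\le m\le M_n$, the $m$th term of \eqref{eq:square} has minimum $v_mg_m$ over $[0,1]$, attained at $g_m$. Its minimum over $\{0,1\}$ is $r_m$, attained at $\mathbf 1\{s_m>1\}$. Both choices are non-increasing in $m$ by Assumption 3, so both are feasible. Since $r_m-v_mg_m=r_m\phi(s_m)$, we obtain \eqref{eq:gain}. \qed

\subsection{Proof of Theorem \ref{thm:half}}

Lemma \ref{lem:gain} and $\phi\le1/2$ give $\Delta_n\le R_n(m_n^*)/2$, which is the first claim. Assumptions 2--6 give three further facts.
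\begin{itemize}
\item[(F1)] For $m\le d_n$ the projection $\bD_m$ has rank between $1$ and $V$, so $c_1\le v_m\le\bar v$. As $s_m=0$ beyond $d_n$, we have $r_m\le\bar v$ and $v_ms_m\le\bar vs_m$ for all $m\le q_n$.
\item[(F2)] Since $R_n(m)-R_n(m-1)=v_m(1-s_m)$ and $1<h<d_n$, we have $s_h\ge1\ge s_{h+1}$. Hence $R_n(m_n^*)\ge\sum_{m\le h}r_m\ge c_1h$ by \eqref{eq:ms}.
\item[(F3)] If $1\le a_n\le d_n$ and $s_{a_n}=O(1)$, then $a_n\to\infty$. Otherwise $a_n$ equals a fixed $m$ along a subsequence, on which $s_m\ge n\bar\theta_m\to\infty$.
\end{itemize}
Taking $a_n=h+1$ shows that $h\to\infty$. Both oracle risks are at least $c_1h/2$, so they diverge too. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\underline{Few candidates.} Under Condition M1, \eqref{eq:gain} and (F1) give $\Delta_n\le\bar vM_n=o(h)$. This is $o\{R_n(m_n^*)\}$ by (F2).

\medskip\noindent
\underline{Fast decay.} Fix $\tau\in(0,1)$. Let $a$ be the first index with $s_a\le1/\tau$, and let $b=\lfloor(1+\tau)a\rfloor$. Then $a\le h+1\le d_n$ by (F2), and $a\to\infty$ by (F3). Condition A2 gives $s_b\le\tau^2s_a\le\tau$ for large $n$. Hence $\phi(s_m)\le\tau$ for $m<a$ and for $m\ge b$. At most $b-a\le\tau a\le2\tau h$ terms of \eqref{eq:gain} remain, and each is at most $\bar v/2$. By \eqref{eq:ms} and (F2),
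\[
\Delta_n\le\tau\sum_m r_m+\tau\bar vh\le\tau\Bigl(1+\frac{\bar v}{c_1}\Bigr)R_n(m_n^*).
\]
Since $\tau$ is arbitrary, (i) is proved.

\medskip\noindent
\underline{Slow decay.} Put $B=(k-1)/(1-k\eta)$. We claim that every integer sequence $l\le h$ with $l\asymp h$ satisfies
\begin{equation}\label{eq:slow}
s_l=O(1)\qquad\text{and}\qquad T:=\sum_{m\ge l}s_m\le B\,l\,s_l .
\end{equation}
For large $n$, \eqref{eq:A1} holds at all indices $j\ge l$ at once, since otherwise the failing indices would form a sequence that violates Condition A1. As $\lfloor kj\rfloor\ge(1+k)j/2$ for large $j$, the map $j\mapsto\min\{\lfloor kj\rfloor,h+1\}$ takes $l$ to $h+1$ in a bounded number $t$ of steps. Thus $\delta^ts_l\le s_{h+1}\le1$, which is the first part of the claim.

For the second part, let $f(x)=s_{\lfloor x\rfloor}$. For $x\ge l$ we have $f(kx)\le s_{\lfloor k\lfloor x\rfloor\rfloor}\le\eta f(x)$, and so
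\[
T=\int_l^\infty f(x)\,dx=\int_l^{kl}f(x)\,dx+k\int_l^\infty f(kx)\,dx\le(k-1)\,l\,s_l+k\eta\,T .
\]
Since $T$ is finite and $k\eta<1$, the claim follows.

Now take $l=\lfloor\min(M_n,h)/2\rfloor$, so that $l\asymp h$ by Condition M2. Model $l$ is a candidate. The groups $l+1,\ldots,2l$ all occur in \eqref{eq:gain} and have $s_m\ge1$. Therefore
\[
\frac{c_1\,l}{1+s_l}\le\sum_{m=l+1}^{2l}\frac{v_m}{1+s_m}\le\Delta_n\le R_n(m_n^*)\le R_n(l)\le\bar v\,(l+T).
\]
By \eqref{eq:slow}, both ends are of order $h$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:cube}}

The vector $\bw_n^*$ minimizes every term of \eqref{eq:square} except the first over all of $\mathbb R^{M_n}$. Hence $0\le R_n(\bw_n^*)-R_n(\widetilde{\bw}_n^*)\le v_1\le\bar v$, while $R_n(\bw_n^*)\to\infty$ by Theorem \ref{thm:half}. \qed

\subsection{Proof of Theorem \ref{thm:grid}}

The set $\mathcal W_n(N)$ adds the constraint $\gamma_m\in N^{-1}\mathbb Z$. Rounding $g_m$ to the nearest such point, with ties rounded down, preserves monotonicity. It is therefore optimal in \eqref{eq:square}, as \citet{xu2022} observed. With $e_m$ the distance from $g_m$ to $N^{-1}\mathbb Z$,
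\begin{equation}\label{eq:round}
\Delta_{n,N}=\sum_{m=2}^{M_n}v_m(1+s_m)e_m^2 .
\end{equation}
Since $e_m\le1/(2N)$ and $e_m\le\min(g_m,1-g_m)$,
\[
(2N-1)e_m^2\le e_m(1-e_m)\le g_m(1-g_m)=\frac{g_m}{1+s_m}.
\]
Thus $(2N-1)\Delta_{n,N}\le\sum_mv_mg_m\le R_n(\bw_n^*)$, which is \eqref{eq:grid}.

Under Condition M1 or A2, the claim follows from $0\le\Delta_{n,N}\le\Delta_n$ and Theorems \ref{thm:half} and \ref{thm:main}(i).

Under Conditions M2 and A1, take $l=\lfloor\min(M_n,h)/(2+4BN)\rfloor\asymp h$. Applying \eqref{eq:slow} at $2l$ and using (F2), we get
\[
2Bl\,s_{2l}\ge\sum_{m\ge2l}s_m\ge h-2l\ge4BNl .
\]
For $l<m\le2l$ it follows that $s_m\ge2N$, so $g_m$ rounds to $1$ and $e_m=1/(1+s_m)$. Keeping only these terms of \eqref{eq:round} gives $\Delta_{n,N}\ge c_1l/(1+s_l)$, and this bound is of order $h$ by \eqref{eq:slow}. Finally, $\Delta_{n,N}\le R_n(\bw_n^*)\asymp h$ by \eqref{eq:grid} and Theorems \ref{thm:half} and \ref{thm:main}(ii). \qed

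\end{document}
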